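# A Short Proof of the Linear Distance Error of Private Synthetic Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Aamand, Pagh and Retschmeier analyzed the $\varepsilon$-differentially private mechanism that adds Laplace noise to nonnegative edge weights and caps the results at zero. They showed that on a simple $n$-vertex graph it preserves all distances within $5n/\varepsilon$, with probability $1-\exp(-\Omega(n))$. Their proof extracts a cover-free edge set from every path, shows that at most $4^n$ such sets occur, and applies a tail bound to each.

We prove the same theorem, for the same mechanism and with the same constant, without enumerating paths or edge sets. By telescoping, a single sum of independent random variables bounds the error at all targets of a source, in both directions. The failure probability is at most $e^{-n/2}$ for every $n$, and the graph may be directed.

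We also give one short argument for both of their lower bounds, for spanning trees and perfect matchings. It yields error $\Omega((n/\varepsilon)\min(\log(1/\delta),\log n))$ when $n$ is large and $\delta$ is small in terms of $\varepsilon$. This includes constant $\varepsilon$ with $\delta=n^{-\Omega(1)}$.

**2012 ACM Subject Classification** Theory of computation → Graph algorithms analysis

**Keywords and phrases** edge-weight privacy, shortest paths, input perturbation

## 1 Introduction

Shortest paths, minimum spanning trees and minimum-weight perfect matchings are the basic test cases for Sealfon's model of *edge-weight differential privacy* [10]. In this model everyone knows the vertices and edges, and the output must hide any change to the weights of $\ell_1$ norm at most one. *Input perturbation* achieves this by adding independent noise to the weights and publishing the resulting synthetic graph.

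Bounding the noise on every edge by the largest noise in the graph gives distance error $O((n\log n)/\varepsilon)$ [10]. Aamand, Pagh and Retschmeier [1] removed the logarithm. The obstacle is that a shortest path in the synthetic graph depends on the noise, and there can be $n^{\Theta(n)}$ candidates. They overcome it by compressing the candidates into $4^n$ edge sets, which are few enough for a union bound.

**Question:** Can the linear error bound be proved without counting candidates at all?

### 1.1 Our contributions

We show that it can. The results below are due to [1], up to the explicit constants and parameter ranges. Our contribution is the proofs, which Table 1 compares with the original ones.

**Distances from a single random sum.** Our main purpose is to reprove [1, Theorem 1].

▶ **Theorem 1 (Upper bound).** *Let $\varepsilon>0$, and let $G$ be a simple graph, directed or undirected, with $n$ vertices and nonnegative weights $w$. Releasing the graph $\tilde G$ with weights $\tilde w(e)=\max(0,w(e)+X_e)$, for independent $X_e\sim\mathrm{Lap}(1/\varepsilon)$, is $\varepsilon$-DP under the $\ell_1$ neighboring relation. With probability at least $1-e^{-n/2}$,*
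$$|d_G(s,t)-d_{\tilde G}(s,t)|\le 5n/\varepsilon$$
*for all $s,t$ such that $t$ is reachable from $s$.*

For all other pairs, both distances are infinite.

Here is the idea for $\varepsilon=1$. Number the vertices by true distance from $s$. Allow the edge from $i$ to $j>i$ noise of size $j-i$, and let $Z$ be the total noise in excess of these allowances, over the whole graph. Laplace tails decay geometrically, so $Z=O(n)$ even though it may have $\Theta(n^2)$ terms. The allowances telescope along a path, once its backward edges are replaced by free unit steps. Every distance from $s$ therefore changes by at most $2n+Z$.

Two ingredients come from [1]: sorting by true distance, and using nonnegativity to discard parts of a path. Splitting random edge lengths into thresholds and excesses is a classical device; see Meilijson and Nádas [9]. What we add is the choice of rank differences as thresholds, together with the rerouting that makes them telescope.

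| Result | Proof in [1] | Proof here |
|---|---|---|
| Distances, combinatorial part | Cover-free subsets of paths, their three properties, and an encoding that counts them | One telescoping sum |
| Distances, probabilistic part | Janson's tail bound [8] and a union bound over $4^n$ sets per pair | Markov's inequality, once per source |
| Spanning trees | Encoder, decoder and reidentification lemma | One swap in a planted matching |
| Perfect matchings | A second encoding and a concentration bound for collisions | The same argument as for trees |

■ **Table 1** Ingredients of the proofs. Both approaches to the lower bounds also use group privacy.

**One lower bound for two problems.** We also reprove the other headline result of [1], stated there as Theorems 5 and 11.

▶ **Theorem 2 (Lower bound).** *Let $\varepsilon>0$, let $0\le\delta\le\min(1,\varepsilon^2)/256$, and let $n$ be even with $n^{3/4}\ge 32e^{\varepsilon}$. There is a distribution of weights on $K_{n/2,n/2}$ with the following property. If an algorithm is $(\varepsilon,\delta)$-DP under the $\ell_1$ neighboring relation and outputs a spanning tree $T$, then with probability at least $1/2$,*
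$$w(T)-w(T^*)\ge \frac{n}{64\varepsilon}\min(\ln(1/\delta),\ln n),$$
*where $T^*$ is optimal. The same holds for perfect matchings.*

For fixed $\varepsilon$ and $\delta_0<1/2$, the proof extends to all $\delta\le\delta_0$, for large $n$ and with a constant depending on $\varepsilon$ and $\delta_0$ (Remark 5).

**Organization.** Section 2 concludes. Appendix A fixes notation, Appendix B.1 proves Theorem 1, and Appendix B.2 proves Theorem 2. The two proofs are independent and self-contained. A discussion of previous work follows them.

## 2 Conclusion and Open Problems

Capped Laplace noise has linear distance error because an edge that jumps over $k$ vertices in the distance order can afford noise $k/\varepsilon$, and there are at most $n$ such edges for each $k$.

The same proof gives error $3.2n/\varepsilon$ with probability $1-\exp(-\Omega(n))$. What is the best constant for this mechanism?

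Like its counterpart in [1], Theorem 1 compares distances. It does not bound the true weight of a path that is shortest in $\tilde G$. Such a bound has been reported for a variant with a positive weight floor (see Previous Work). Can it also be derived from a single sum of excesses?

## References

1. Anders Aamand, Rasmus Pagh, and Lukas Retschmeier. New bounds for private graph optimization problems via synthetic graphs. *TPDP*, 2025.
2. Justin Y. Chen, Badih Ghazi, Ravi Kumar, Pasin Manurangsi, Shyam Narayanan, Jelani Nelson, and Yinzhan Xu. Differentially private all-pairs shortest path distances: Improved algorithms and lower bounds. *SODA*, 2023.
3. Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
4. Chenglin Fan, Jingcheng Liu, and Zongrui Zou. A recursive edge decomposition framework for private distance estimation and beyond. arXiv:2612.16185, 2026.
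5. Richard Hladík and Jakub Tětek. Near-universally-optimal differentially private minimum spanning trees. *FORC*, 2025.
6. Zhiyi Huang and Sampath Kannan. The exponential mechanism for social welfare: Private, truthful, and nearly optimal. arXiv:1204.1255, 2012.
7. Jacob Imola, Rasmus Pagh, and Lukas Retschmeier. Lower bounds for private graph optimization problems using reconstruction attacks. arXiv:2609.10877, 2026.
8. Svante Janson. Tail bounds for sums of geometric and exponential variables. *Statistics & Probability Letters*, 135:1–6, 2018.
9. Isaac Meilijson and Arthur Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 16:671–677, 1979.
10. Adam Sealfon. Shortest paths and distances with differential privacy. *PODS*, 2016.
11. Alireza Tofighi Mohammadi and Javad B. Ebrahimi. Differentially private all-pairs shortest path distances via two-sided recursion and multicommodity flow. arXiv:2612.43221, 2026.
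12. *The hardness of private release via witness recovery.* Preprint, arXiv:2612.44335.

## A Preliminaries

A weighted graph $G=(V,E,w)$ has a public simple topology $(V,E)$ with $|V|=n$, and private weights $w:E\to\mathbb R_{\ge0}$. We write $d_G(s,t)$ for the distance from $s$ to $t$, $w(S)$ for the total weight of an edge set $S$, and $x_+$ for $\max(0,x)$.

The distribution $\mathrm{Lap}(1/\varepsilon)$ has density $\frac{\varepsilon}{2}e^{-\varepsilon|x|}$. In particular, if $X\sim\mathrm{Lap}(1)$, then $|X|$ is exponential with mean one.

**Differential privacy.** Weights $w,w'$ are *neighbors* if $\|w-w'\|_1\le1$.

▶ **Definition 3 ([3, 10]).** *An algorithm $\mathcal B$ is $(\varepsilon,\delta)$-DP if*
$$\Pr[\mathcal B(w)\in A]\le e^\varepsilon\Pr[\mathcal B(w')\in A]+\delta$$
*for all neighbors $w,w'$ and all events $A$. It is $\varepsilon$-DP if this holds with $\delta=0$.*

Suppose $\|w-w'\|_1\le k$ for a positive integer $k$. Cutting the segment from $w$ to $w'$ into $k$ equal parts and applying the definition to each gives *group privacy*:
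$$\Pr[\mathcal B(w)\in A]\le e^{k\varepsilon}\Pr[\mathcal B(w')\in A]+\delta_k,\qquad \delta_k:=ke^{(k-1)\varepsilon}\delta. \tag{1}$$

## B Results

### B.1 Private All-Pairs Distances

We analyze the mechanism of [1] without modification.

■ **Algorithm 1** Capped Laplace noise [1].

> **Input:** $G=(V,E,w)$ and $\varepsilon>0$.
> 1. Draw independent $X_e\sim\mathrm{Lap}(1/\varepsilon)$ for $e\in E$.
> 2. Return $\tilde G=(V,E,\tilde w)$, where $\tilde w(e)=(w(e)+X_e)_+$.

For the error analysis we multiply all weights and noise by $\varepsilon$, so we may assume $\varepsilon=1$.

Fix a source $s$. Name the vertices reachable from $s$ as $1,2,\dots$, in the order in which Dijkstra's algorithm settles them in $G$, and put $d_i=d_G(s,i)$. Then $s=1$ and $0=d_1\le d_2\le\cdots$. Each vertex is settled after its parent, so it is reached by a shortest path along which the names increase. The order does not depend on the noise.

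Call a pair $ij$ *forward* if $i<j$ and $G$ has an edge leading from $i$ to $j$. Define
$$Z_{ij}=\big(|X_{ij}|-(j-i)\big)_+\quad\text{for forward } ij,\qquad Z=\sum_{ij\text{ forward}}Z_{ij},$$
and set $Z_{ij}=0$ for all other ordered pairs. Since $w\ge0$, capping can only move a noisy weight closer to the true one. Hence
$$|\tilde w(ij)-w(ij)|\le|X_{ij}|\le (j-i)+Z_{ij}\qquad\text{for forward } ij. \tag{2}$$

▶ **Lemma 4.** *For every outcome of the noise and every $t$ reachable from $s$,*
$$|d_{\tilde G}(s,t)-d_t|\le 2n+Z.$$

**Proof.** Summing (2) along an increasing shortest $s$–$t$ path of $G$ gives $d_{\tilde G}(s,t)\le d_t+(t-1)+Z$.

For the other direction, take a shortest $s$–$t$ path of $\tilde G$, with costs $\tilde w$. Replace each backward move $i\to j$, where $i>j$, by the unit steps $i\to i-1\to\cdots\to j$. Give these steps cost zero; they need not be edges of $G$. Then erase cycles. All costs are nonnegative, so neither operation increases the total. We obtain a simple path $Q$ from $1$ to $t$, of cost at most $d_{\tilde G}(s,t)$, made of forward edges and backward unit steps.

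Every move $i\to j$ of $Q$ satisfies
$$\operatorname{cost}(i\to j)\ \ge\ (d_j-d_i)-(j-i)-1-Z_{ij}. \tag{3}$$
For a forward edge, this follows from (2) and the triangle inequality $w(ij)\ge d_j-d_i$. For a unit step, $j=i-1$, and the right side is $d_{i-1}-d_i\le0$.

Since $Q$ is simple, it has at most $n-1$ moves and uses each $Z_{ij}$ at most once. Summing (3) along $Q$ gives
$$d_{\tilde G}(s,t)\ge d_t-(t-1)-(n-1)-Z\ge d_t-2n-Z.\qquad ◀$$

**Proof of Theorem 1.** Changing $w$ to a neighbor $w'$ multiplies the density of $w+X$ by at most $e^{\varepsilon\|w-w'\|_1}\le e^\varepsilon$, and $\tilde G$ is a function of $w+X$. This proves privacy.

For accuracy, take $\varepsilon=1$ and fix $s$ as above. A forward $Z_{ij}$ is nonzero with probability $e^{-(j-i)}$. Conditioned on being nonzero, it is exponential with mean one, by memorylessness, and then $e^{Z_{ij}/2}$ has mean $2$. Thus
$$\mathbb E\,e^{Z_{ij}/2}=1+e^{-(j-i)}.$$
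Distinct forward pairs are distinct edges, so these variables are independent. For each $k\ge1$, at most $n$ forward pairs have $j-i=k$. Therefore
$$\mathbb E\,e^{Z/2}\le\prod_{k\ge1}(1+e^{-k})^n\le \exp\Big(n\sum_{k\ge1}e^{-k}\Big)=e^{n/(e-1)}\le e^{0.6n}. \tag{4}$$
Markov's inequality gives $\Pr[Z>3n]\le e^{0.6n-1.5n}=e^{-0.9n}$. When $Z\le3n$, Lemma 4 bounds the error by $5n$ at every target. A union bound over the $n$ sources leaves failure probability at most $ne^{-0.9n}\le e^{-n/2}$, since $\ln n\le n/e\le0.4n$. ◀

Because $1/(e-1)<0.6$, inequality (4) also gives $\Pr[Z>1.2n]\le\exp(-\Omega(n))$. This yields the constant $3.2$ mentioned in Section 2.

### B.2 Private Spanning Trees and Perfect Matchings

As in [1, 7], we hide edges of weight zero in a dense bipartite graph and apply group privacy. We let the hidden edges form a uniformly random perfect matching. Then no collisions arise, and one distribution serves both problems.

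**Proof of Theorem 2.** Put $h=n/2$, and let the sides of $K_{h,h}$ be $\{a_1,\dots,a_h\}$ and $\{b_1,\dots,b_h\}$. Let $k\ge1$ be an integer, chosen below. For a permutation $\pi$ of $\{1,\dots,h\}$, let $w_\pi$ be $0$ on the edges $a_ib_{\pi(i)}$ and $k/4$ on all other edges.

Let $\mathcal B$ be the private algorithm. Draw $\pi$ uniformly, put $T=\mathcal B(w_\pi)$, and let $Y$ count the zero edges of $T$. In either problem, all feasible solutions have the same number of edges, which is at most $2h$. Some feasible solution contains all $h$ zero edges, since a perfect matching extends to a spanning tree. Hence
$$w_\pi(T)-w_\pi(T^*)=\frac k4\,(h-Y). \tag{5}$$

Fix $i$. Draw an independent uniform $J\in\{1,\dots,h\}$, and obtain $\pi'$ from $\pi$ by swapping the values at $i$ and $J$. At most four weights change, so $\|w_\pi-w_{\pi'}\|_1\le k$. Moreover, $\pi'$ is uniform and independent of $J$, so $\pi(i)=\pi'(J)$ is uniform given $\pi'$. Applying (1) for each fixed $(\pi,J)$ and averaging,
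$$\Pr[a_ib_{\pi(i)}\in T]\le e^{k\varepsilon}\Pr[a_ib_{\pi(i)}\in\mathcal B(w_{\pi'})]+\delta_k=e^{k\varepsilon}\,\frac{\mathbb E\deg_T(a_i)}{h}+\delta_k .$$
Now sum over $i$ and use $\sum_i\deg_T(a_i)=|T|\le2h$. This gives $\mathbb E\,Y\le qh$, where
$$q=4e^{k\varepsilon}/n+\delta_k .$$
By Markov's inequality and (5), with probability at least $1/2$,
$$w_\pi(T)-w_\pi(T^*)\ge(1-2q)\,kn/8. \tag{6}$$

Finally, let $L=\min(\ln(1/\delta),\ln n)$ and $k=\lceil L/(4\varepsilon)\rceil$. The hypotheses give
$$\frac{4e^{k\varepsilon}}n\le \frac{4e^\varepsilon}{n^{3/4}}\le\frac18,\qquad 
\delta_k\le\Big(1+\frac{L}{4\varepsilon}\Big)e^{L/4}\delta\le\Big(1+\frac1\varepsilon\Big)e^{L/2}\delta\le\Big(1+\frac1\varepsilon\Big)\sqrt\delta\le\frac18 .$$
Thus $q\le1/4$, and the right side of (6) is at least $kn/16\ge nL/(64\varepsilon)$. ◀

▶ **Remark 5 (Larger $\delta$).** Fix $\varepsilon>0$ and $\delta_0<1/2$, and suppose $\min(1,\varepsilon^2)/256<\delta\le\delta_0$. Then $L/\varepsilon$ is bounded by a constant. Taking $k=1$ gives $q\le4e^\varepsilon/n+\delta_0$, so for large $n$ the bound (6) is $\Omega(n)=\Omega(nL/\varepsilon)$.

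Some restriction on $\delta$ is necessary. Returning an optimum with probability $\delta$, and a fixed solution otherwise, is $(0,\delta)$-DP. For $\delta>1/2$, this algorithm violates the conclusion.

## Previous Work

**Shortest paths.** Sealfon [10] introduced the model and the $O((n\log n)/\varepsilon)$ analysis of input perturbation. The closest work to ours is [1], whose proof of Theorem 1 is the only earlier one we know. As reported in [11], Aamand, Pagh and Retschmeier also analyze a variant that raises all noisy weights to at least $1/\varepsilon$, and show that its shortest paths have true excess weight $O(n/\varepsilon)$. We know that result only through this report and do not reprove it.

More elaborate mechanisms release distances with error sublinear in $n$ [2, 4, 11]. Under pure privacy, [11] achieves $O(\sqrt n\log^4(2n/\beta)/\varepsilon)$ with failure probability $\beta$. This is far better for inverse-polynomial $\beta$, but it does not imply Theorem 1, where $\beta$ is exponentially small.

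**Spanning trees and perfect matchings.** Sealfon [10] proved linear lower bounds for both problems. Hladík and Tětek [5] obtained the additional logarithm for spanning trees under pure privacy, by a packing argument. The bounds for approximate privacy are from [1]. Imola, Pagh and Retschmeier [7] extend that reconstruction approach to graphs with a prescribed number of edges, again using a collision argument for matchings.

Comparing a random instance with a local modification of itself is a standard method. It underlies the reconstruction arguments of [1, 7, 10], and it appears in Huang and Kannan's lower bound for spanning trees [6] and in the witness-recovery framework of [12]. Appendix B.2 applies it with a random transposition as the modification.
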